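# Exact Regret and Critical Distances for Bayesian Optimization with Pseudo-Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-points are unevaluated points that are placed near the observed ones, given the same values, and added to the Gaussian process (GP) model of Bayesian optimization. Qian, Xiong and Xue introduced them and bounded the cumulative regret of the resulting upper confidence bound algorithm, UCB-PP. With one pseudo-point per observation, their bound is at least of order $T^3$. For smooth GP priors, we prove that UCB-PP with $m_t$ pseudo-points per observation and exploration parameter $\beta_t$ has regret $O(\sqrt{T\beta_T/(1+m_T)})$ with high probability. This order is exact when the maximizer is interior, so pseudo-points can reduce the regret of UCB by an unbounded factor. For interior maximizers we also determine how far from the observations they may lie. The critical distance is $t^{-1/4}$ if their locations are chosen without seeing the copied values, and $t^{-3/4}$ otherwise.

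## 1 Introduction

Many design and tuning tasks ask for
$$x^*\in\arg\max\nolimits_{x\in\mathcal X}f(x),$$
where $\mathcal X\subset\mathbb R^d$ and $f$ is available only through costly, noisy evaluations. Bayesian optimization (BO) puts a GP prior on $f$ and chooses each query by maximizing an acquisition function. Its quality is commonly measured by the cumulative regret $R_T$.

The best understood acquisition function is the upper confidence bound (UCB). Srinivas et al. [11] proved $R_T=O(\sqrt{T\beta_T\gamma_T})$, where $\beta_T\asymp\log T$ and $\gamma_T$ is the maximum information gain. Scarlett [10] obtained $O(\sqrt{T\log T})$ for an elimination method with $d=1$. For UCB, Iwazaki [5] and Takeno and Iwazaki [12] proved $O(\sqrt T\log T)$ for the squared exponential (SE) kernel, and $\sqrt T$ up to logarithms for Matérn kernels with $\nu>2$. Recently, Zheng [14] proved $O(\sqrt{T\log T\log\log T})$ in expectation for both families. For the SE kernel, [14] also gives a new rule with expected regret $O(\sqrt T\log\log T)$.

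These results use the correct posterior. Qian, Xiong and Xue [9] alter it by adding pseudo-points. They report gains in experiments and prove a regret bound for UCB-PP. That bound, however, is at least linear whenever pseudo-points are used in every iteration. It leaves open whether UCB-PP is no-regret, and whether pseudo-points help. The difficulty is that a pseudo-point repeats the noise of its parent at a wrong location, so the usual confidence bounds do not apply. The closest related settings are tempered posteriors [7] and estimated covariance parameters [13], neither of which displaces the data.

In this paper, we answer both questions for smooth priors. Theorem 1 bounds the regret of UCB-PP by $O(\sqrt{T\beta_T/(1+m_T)})$, with no additive error term, and gives a matching lower bound for interior maximizers. For the pseudo-point schedule of the experiments in [9], it replaces $T^3$ by $\sqrt{T\log T}$. Theorem 2 shows that the distance exponents $1/4$ and $3/4$ in Theorem 1 cannot be improved.

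Section 2 gives background, and Section 3 describes the algorithm. Sections 4 and 5 prove the two theorems. Section 6 concludes.

## 2 Background

### 2.1 GPs

Let $\mathcal X$ be a compact subset of a closed cube $Q\subset\mathbb R^d$, and let $f$ be a centered GP on $Q$ with known kernel $k$, where $k(x,x)=1$. We observe $y_t=f(x_t)+\epsilon_t$ with independent $\epsilon_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. The history $\mathcal F_t$ is generated by $y_1,\dots,y_t$ and the algorithm's independent random seed.

Let $H$ be the reproducing kernel Hilbert space of $k$. Write $k_x=k(x,\cdot)$ and $\|g\|_S^2=\langle g,Sg\rangle$, and put
$$A_t=\sigma^{-2}\sum_{i\le t}k_{x_i}\otimes k_{x_i},\qquad \Sigma_t=(I+A_t)^{-1},\qquad \Gamma_t=\log\det(I+A_t).$$
The posterior mean and standard deviation are $\mu_t=\sigma^{-2}\Sigma_t\sum_{i\le t}y_ik_{x_i}$ and $\sigma_t(x)=\|k_x\|_{\Sigma_t}\ge(1+t/\sigma^2)^{-1/2}$. We use three known facts.

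**(F1)** $\sum_{i\le t}\sigma_{i-1}^2(x_i)\le\Gamma_t/\log(1+\sigma^{-2})$. For the SE kernel, $\Gamma_t=O(\log^{d+1}t)$ uniformly over designs [11].

**(F2)** $\sigma_n^2(x)\le e^{\Gamma_t-\Gamma_n}\sigma_t^2(x)$ for $n\le t$ [1, Lemma 12].

**(F3)** If each $\psi_i\in H$ is $\mathcal F_{i-1}$-measurable and $\Psi=\sum_{i\le t}\psi_i\otimes\psi_i$, then
$$\mathbb E\Big[\det(I+\Psi)^{-1/2}\exp\Big(\tfrac1{2\sigma^2}\big\|\textstyle\sum_{i\le t}\epsilon_i\psi_i\big\|^2_{(I+\Psi)^{-1}}\Big)\Big]\le1 .$$
This is the mixture inequality behind [1, Theorem 1]. It passes from finite dimension to $H$ by projection and Fatou's lemma.

### 2.2 Acquisition Functions

UCB selects $x_{t+1}\in\arg\max_{\mathcal X}(\mu_t+\beta_{t+1}^{1/2}\sigma_t)$. Ties are broken by a fixed measurable rule. The theorems of [9, 11] use
$$\beta_t=\beta_1+(4d+4)\log t. \tag{1}$$
There $\beta_1$ grows without bound with a constant $b$ in a tail bound on the derivatives of $f$, and $b$ may be enlarged freely.

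### 2.3 Regrets

Let $r(x)=f(x^*)-f(x)$, $r_t=r(x_t)$ and $R_T=\sum_{t\le T}r_t$. We write $\bar x_t$ and $\bar y_t$ for the means of the first $t$ queries and observations.

## 3 The UCB-PP Algorithm

Fix deterministic multiplicities $m_t\ge0$, with $m_0=0$, and distances $\tau_t\ge0$. After $t$ evaluations, UCB-PP [9] proceeds as follows.

1. For $i\le t$ and $j\le m_t$, choose an $\mathcal F_t$-measurable point $z_{ij}=z_{t,ij}\in Q$ with $\|z_{ij}-x_i\|_\infty\le\tau_t$, and give it the value $y_i$.
2. Compute
$$\hat\Sigma_t=\Big(I+A_t+\sigma^{-2}\sum_{i,j}k_{z_{ij}}\otimes k_{z_{ij}}\Big)^{-1},\qquad \hat\mu_t=\sigma^{-2}\hat\Sigma_t\sum_iy_i\Big(k_{x_i}+\sum_jk_{z_{ij}}\Big),$$
and $\hat\sigma_t(x)=\|k_x\|_{\hat\Sigma_t}$.
3. Evaluate $x_{t+1}\in\arg\max_{\mathcal X}(\hat\mu_t+\beta_{t+1}^{1/2}\hat\sigma_t)$, and discard the pseudo-points.

There are $l_t=tm_t$ pseudo-points, and each observation is used $w_t=1+m_t$ times. We call the placement **blind** if every $z_{t,ij}$ is $\mathcal F_{i-1}$-measurable. This includes all deterministic displacements, and all random displacements independent of the data.

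The experiments of [9] use random displacements, $m_t=1$, and constant $l_t\tau_t$. Theorem 1 of [9] gives the high-probability bound
$$R_T\le\sqrt{CT\beta_T\gamma_T'}+2+2\sum_{t<T}\Delta_m(l_t,\tau_t), \tag{2}$$
where $\gamma'_T$ is a modified information gain and $\Delta_m(l,\tau)\ge l^2$, even for $\tau=0$.

## 4 Theoretical Analysis

In this section we determine the order of the regret of UCB-PP.

**Assumption 1.** For some non-integer $s>\max\{2,d/2\}$, the map $x\mapsto k_x$ from $Q$ to $H$ is of Hölder class $C^s$. Moreover, $\|k_x-k_{x'}\|\ge c|x-x'|$ for some $c>0$.

This holds for stationary kernels whose spectral density has a finite moment of order $2s$. It covers SE kernels, and Matérn kernels with $\nu>s$. Put $p(\Lambda)=\Lambda^{d/(2s)}$. For SE kernels one may instead take $p(\Lambda)=\log^d\Lambda$.

Call a schedule *regular* if $\beta_t$ and $w_t$ are nondecreasing, $\beta_{2t}\le2\beta_t$, $\beta_{2t}/\beta_t\to1$ and $w_{2t}/w_t\to1$. With $L_t=\beta_{t+1}+\log(t+1)$, consider four alternative conditions, each imposed for all $t\ge1$.

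| Condition | Placement | Distance |
|---|---|---|
| (a) | arbitrary | $l_t\tau_t\le\bar\tau$ |
| (b) | blind | $\tau_t\le L_t^{-3}t^{-1/2}$ |
| (c) | arbitrary | $\tau_t\le L_t^{-3}t^{-3/4}$ |
| (d) | blind | $\tau_t\le L_t^{-3}t^{-1/4}$ |

**Theorem 1.** *Let Assumption 1 hold, and fix $\delta\in(0,1)$ and $\bar\tau>0$. There are $B,C_1,c_1>0$, depending only on $k,s,\mathcal X,Q,\sigma,\delta,\bar\tau$, with the following property. Run UCB-PP with a regular schedule such that*
$$\beta_{t+1}\ge w_t\max\big\{B\log\log(t+16),\ p(w_t\beta_{t+1})\log^4\beta_{t+1}\big\}\quad\text{for all }t\ge0. \tag{3}$$
*Then, with probability at least $1-\delta$, the following hold for all sufficiently large $T$.*

1. *Under (a) or (b), $R_T\le C_1\sqrt{T\beta_T/(1+m_T)}$.*
2. *Under any of (a)–(d), if $x^*$ is an interior point of $\mathcal X$, then*
$$c_1\sqrt{\frac{T\beta_T}{1+m_T}}\le R_T\le C_1\sqrt{\frac{T\beta_T}{1+m_T}}.$$

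The proof needs several lemmas. In this section, $C$ and $c$ denote positive constants with the same dependence as $C_1$. They never depend on $B$, which is chosen last, or on the schedule.

We compare UCB-PP with exact duplication of the data. Define
$$\bar\Sigma_t=(I+w_tA_t)^{-1},\qquad\bar\sigma_t(x)=\|k_x\|_{\bar\Sigma_t},\qquad D_t=\operatorname{tr}(I-\bar\Sigma_t).$$
Note that $\hat\Sigma_t\preceq\Sigma_t\preceq w_t\bar\Sigma_t$. With the residuals $e_i=y_i-\mu_t(x_i)$, put
$$F_t=\sum_{i,j}e_i(k_{z_{ij}}-k_{x_i}),\qquad G_t^2=\sum_{i,j}\Big(\|k_{z_{ij}}-k_{x_i}\|_{\Sigma_t}^2+(\mu_t(z_{ij})-\mu_t(x_i))^2\Big).$$

Lemma 1 describes how pseudo-points change the variance and the mean. Unlike [9, Lemma 3], it measures the change of the mean in units of $\hat\sigma_t$.

**Lemma 1.** *With $\kappa=(1+G_t/\sigma)^2$, we have $\kappa^{-1}\bar\Sigma_t\preceq\hat\Sigma_t\preceq\kappa\bar\Sigma_t$ and*
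$$|\hat\mu_t(x)-\mu_t(x)|\le\hat\sigma_t(x)\big(\sqrt\kappa\,m_t\|\mu_t\|_{\bar\Sigma_t}+\sigma^{-2}\|F_t\|_{\Sigma_t}+G_t/\sigma\big).$$

*Proof.* For $g\in H$, both $\|g\|_{\hat\Sigma_t^{-1}}$ and $\|g\|_{\bar\Sigma_t^{-1}}$ are at least $\|g\|_{\Sigma_t^{-1}}$. By the triangle inequality they differ by at most
$$\sigma^{-1}\Big(\sum_{i,j}(g(z_{ij})-g(x_i))^2\Big)^{1/2}\le\sigma^{-1}G_t\|g\|_{\Sigma_t^{-1}}.$$
This proves the first claim. Since $\mu_t=\sigma^{-2}\sum_ie_ik_{x_i}$,
$$\begin{aligned}\hat\Sigma_t^{-1}(\hat\mu_t-\mu_t)&=\sigma^{-2}\sum_{i,j}(y_i-\mu_t(z_{ij}))k_{z_{ij}}\\&=m_t\mu_t+\sigma^{-2}F_t+\sigma^{-2}\sum_{i,j}(\mu_t(x_i)-\mu_t(z_{ij}))k_{z_{ij}}.\end{aligned}$$
The last term has $\hat\Sigma_t$-norm at most $G_t/\sigma$, because $\sum_{i,j}g(z_{ij})^2\le\sigma^2\|g\|^2_{\hat\Sigma_t^{-1}}$. Pair the identity with $\hat\Sigma_tk_x$ and apply Cauchy–Schwarz. ∎

Lemma 2 controls the first two terms of this bound. Likelihood ratios are used for misspecified GPs in [8, 13], and the quantity $\|\mu_t\|_{\Sigma_t}^2$ measures sensitivity to the prior scale in [13].

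**Lemma 2.** *With probability at least $1-\delta/3$, for all $t\ge1$:*

1. *$m_t\|\mu_t\|^2_{\bar\Sigma_t}\le(D_t+C)\log w_t$;*
2. *if the placement is blind, $m_tG_t^2\le L_t^{-2}$ and $\Gamma_t\le L_t^2$, then $\|F_t\|_{\Sigma_t}\le C$.*

*Proof.* Part 1 is trivial for $w_t=1$. Fix an integer $w\ge2$. The likelihood ratio $M_t$ of $y=(y_1,\dots,y_t)$ under the kernels $wk$ and $k$ is a martingale with mean one. If $K$ is the Gram matrix and $a$ ranges over the eigenvalues of $A_t$, then
$$2\log M_t=(w-1)y^{\mathsf T}K(K+\sigma^2I)^{-1}(wK+\sigma^2I)^{-1}y-\sum_a\log\frac{1+wa}{1+a}.$$
The first term is at least
$$(w-1)\sigma^2y^{\mathsf T}K(K+\sigma^2I)^{-2}(wK+\sigma^2I)^{-1}y=(w-1)\|\mu_t\|^2_{(I+wA_t)^{-1}}.$$
Also, $\log\frac{1+wa}{1+a}=\int_1^w\frac{ua}{1+ua}\frac{du}u\le\frac{wa}{1+wa}\log w$. By Ville's inequality and a union bound, $M_t\le Cw^2$ for all $t$ and $w$ with probability at least $1-\delta/6$. This proves part 1.

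For part 2, fix $t$ and apply (F3) to $\psi_i=L_t\sum_j(k_{z_{ij}}-k_{x_i})$. Since $e_i=\mathbb E[\epsilon_i\mid\mathcal F_t]$, Jensen's inequality shows that (F3) also holds with $e_i$ in place of $\epsilon_i$. By Markov's inequality and a union bound, with probability at least $1-\delta/6$,
$$\|L_tF_t\|^2_{(I+\Psi)^{-1}}\le\sigma^2\log\det(I+\Psi)+C\log(t+1)\quad\text{for all }t.$$
The hypothesis gives $\sum_i\|\psi_i\|^2_{\Sigma_t}\le1$. Hence $I+\Psi\preceq2\Sigma_t^{-1}$ and $\log\det(I+\Psi)\le\log\det(I+A_t+\Psi)\le\Gamma_t+1$. Therefore $L_t^2\|F_t\|^2_{\Sigma_t}\le CL_t^2$. ∎

Next we collect properties of the sample path. Quadratic growth is known for standard kernels on a cube [4, 5]. Our proof adapts the perturbation argument of Bolte, Daniilidis and Lewis [3, Proposition 8].

**Lemma 3.** *Almost surely, $x^*$ is unique and $r(x)/|x-x^*|^2$ is bounded away from zero. With probability at least $1-\delta/3$, for all $x\in\mathcal X$ and all $t$,*
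$$|x-x^*|^2\le Cr(x),\qquad\|f\|_{C^2(Q)}+\|\mu_t\|_{C^2(Q)}\le C,\qquad\sum_{i\le t}\epsilon_i^2\le Ct,$$
*and, if $x^*$ is interior, $\mathcal X$ contains the ball of radius $c$ around it.*

*Proof.* The vectors $(k_x-k_{x'})/|x-x'|$ lie in a compact subset of $H$ and have norm at least $c$. Finite-rank projections converge uniformly on compact sets. So finitely many orthonormal functions $\Phi=(\phi_1,\dots,\phi_n)$ satisfy $|\Phi(x)-\Phi(x')|\ge c|x-x'|$.

Write $f=f_0+Z\cdot\Phi$, where $Z$ is standard normal and independent of $f_0$. The function $M(v)=\max_{\mathcal X}(f_0+v\cdot\Phi)$ is convex and Lipschitz, and $\Phi(x^*)$ is a subgradient at $Z$. By Alexandrov's theorem, $M$ has a second-order expansion almost everywhere. Thus, almost surely, for some finite $K>0$ and all $u,x$,
$$f(x)+u\cdot\Phi(x)\le M(Z+u)\le f(x^*)+u\cdot\Phi(x^*)+K|u|^2.$$
Taking $u=(\Phi(x)-\Phi(x^*))/(2K)$ gives $r(x)\ge|\Phi(x)-\Phi(x^*)|^2/(4K)$.

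The derivatives of $f$ up to order two are Gaussian fields that are Hölder in mean square. Hence $\mathbb E\|f\|_{C^2}<\infty$ [2, Chapter 1]. Doob's inequality now applies to $\|\mu_t\|_{C^2}\le\mathbb E[\|f\|_{C^2}\mid\mathcal F_t]$. The other constants are quantiles of almost surely finite variables that do not depend on the algorithm. ∎

Duplication shrinks the standard deviation by up to $\sqrt{w_t}$, so we need a confidence band much narrower than the usual one. Lemma 4 combines determinant-based epochs [1] with a bound on the standardized posterior error, a quantity studied in [14].

**Lemma 4.** *With probability at least $1-\delta/3$, for every $t\ge1$ there is $n\in(t/3,t]$ such that, for all $x\in\mathcal X$,*
$$|f(x)-\mu_t(x)|\le C\sqrt{\log(L_t+\Gamma_t)}\,\big(\sigma_t(x)+L_t^{-2}|x-\bar x_n|^2\big).$$

*Proof.* Fix an integer $j\ge0$, and let $n=\min\{t\ge1:\Gamma_t+\log t\ge j\}$, a bounded stopping time. Condition on $\mathcal F_n$. Put $g=f-\mu_n$ and $a(x)=\sigma_n(x)+L_n^{-2}|x-\bar x_n|^2$.

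Split $\mathcal X$ into the part within distance $n^{-1/4}$ of $\bar x_n$ and $O(\log(n+1))$ dyadic shells. Split the shell of radius $h$ into at most $CL_n^d$ sets of diameter at most $h/L_n$. This gives at most $CL_n^{d+1}$ pieces $U$, each with $\operatorname{diam}(U)^2\le C\inf_Ua$.

Let $g_1$ be the first-order Taylor polynomial of $g$ at a point of $U$. On $U$, we have $|g-g_1|\le Ca\|g\|_{C^2}$, and $g_1(x)$ has standard deviation at most $Ca(x)$. As $g_1$ is linear in a $(d+1)$-dimensional Gaussian vector, $\mathbb E\sup_U|g_1|/a\le C$. Adding an independent centered GP to $g$ gives the prior law, so $\mathbb E\|g\|_{C^2}\le C$ by Jensen's inequality. Thus $\mathbb E\sup_U|g|/a\le C$.

The process $g/a$ has variance at most one. Gaussian concentration and summation over the pieces give $\mathbb EY\le C$, where
$$Y=L_n^{-d-1}\exp\big(\tfrac14\sup\nolimits_{\mathcal X}g^2/a^2\big).$$
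By Markov's and Doob's inequalities, with probability at least $1-\delta/3$, both $Y$ and $\sup_t\mathbb E[Y\mid\mathcal F_t]$ are at most $C(j+1)^2$ for every $j$. For $t\ge n$ we have $\mu_t-\mu_n=\mathbb E[g\mid\mathcal F_t]$. Jensen's inequality therefore yields $|f-\mu_t|\le C\sqrt{\log(L_n+j)}\,a$.

Given $t$, take $j=\lfloor\Gamma_t+\log t\rfloor$. Then $t/3<n\le t$, $L_t\le CL_n$, and $\sigma_n^2\le e\sigma_t^2$ by (F2). ∎

From now on we work on the events of Lemmas 2–4. Lemmas 5 and 6 count queries of a given regret. Grouping queries in this way follows [5, 10, 12–14], and Lemma 6 is a version of the elliptical potential count [6, Chapter 19].

**Lemma 5.** *There is a subspace $V_*\subset H$ with $\dim V_*\le C$ and $\operatorname{dist}(k_x,V_*)^2\le Cr(x)^s$ on $\mathcal X$. For each $\Lambda\ge3$ there is $V_\Lambda\supset V_*$ with $\dim V_\Lambda\le Cp(\Lambda)$ and $\operatorname{dist}(k_x,V_\Lambda)^2\le r(x)^2/\Lambda$ on $\mathcal X$.*

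*Proof.* Let $J_z$ be spanned by the derivatives of $x\mapsto k_x$ at $z$ of order less than $s$. Taylor's theorem gives $\operatorname{dist}(k_x,J_z)\le C|x-z|^s$. Take $V_*=J_{x^*}$ and use Lemma 3.

For dyadic $h\ge\Lambda^{-1/(2s-4)}$, cover $\{x\in\mathcal X:h/2<|x-x^*|\le h\}$ by $C(\Lambda h^{2s-4})^{d/(2s)}$ balls of radius $(h^4/\Lambda)^{1/(2s)}$ centered in $\mathcal X$. Add the spaces $J_z$ of their centers to $V_*$. The dimensions sum geometrically to at most $C\Lambda^{d/(2s)}$, and the squared distance is at most $C|x-x^*|^4/\Lambda$ everywhere.

For SE kernels, the Taylor remainder of order $n$ at $x^*$ has norm at most $(C|x-x^*|)^n/\sqrt{n!}$. Derivatives of order $O(\log\Lambda)$ therefore give the same distance bound. In both cases, apply Lemma 3 and replace $\Lambda$ by $C\Lambda$. ∎

**Lemma 6.** *Let $S\preceq I$ be positive and invertible, let $\phi_1,\dots,\phi_N\in H$, and put $S_i=(S^{-1}+\lambda^{-1}\sum_{j\le i}\phi_j\otimes\phi_j)^{-1}$. Let $\dim V=P\ge1$ and $0<v\le\lambda$. Suppose that, for all $i$,*
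$$\|\phi_i\|^2_{S_{i-1}}\ge v,\qquad\|\phi_i\|_S^2\le v',\qquad\operatorname{dist}(\phi_i,V)^2\le v/4.$$
*Then $N\le C(\lambda P/v)\log(2+v'/v)$.*

*Proof.* Let $M=\lambda^{-1}\sum_iS^{1/2}\phi_i\otimes S^{1/2}\phi_i$. Rank-one updates give
$$\log\det(I+M)=\sum_i\log(1+\|\phi_i\|^2_{S_{i-1}}/\lambda)\ge\frac{Nv}{2\lambda}.$$
Fischer's inequality for $S^{1/2}V$ and its orthogonal complement gives
$$\log\det(I+M)\le P\log\Big(1+\frac{Nv'}{\lambda P}\Big)+\frac{Nv}{4\lambda}.$$
So $y=Nv/(\lambda P)$ satisfies $y\le4\log(1+yv'/v)$, which implies the claim. ∎

By Assumption 1 and Lemma 3, we always have
$$G_t^2\le Cl_t\tau_t^2. \tag{4}$$
Fix $C_2\ge1$ such that (a) implies $l_tG_t^2\le C_2$, and put $C_0=(1+\sqrt{C_2}/\sigma)^2$. Call step $t$ *calibrated* if
$$C_0^{-1}\bar\Sigma_t\preceq\hat\Sigma_t\preceq C_0\bar\Sigma_t\qquad\text{and}\qquad|\hat\mu_t-f|\le\tfrac12\beta_{t+1}^{1/2}\hat\sigma_t+\tfrac12r\ \text{ on }\mathcal X.$$
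Let $\omega_{t+1}=\beta_{t+1}^{1/2}\hat\sigma_t(x_{t+1})$. At a calibrated step, comparing the acquisition values at $x$ and $x_{t+1}$ gives
$$r_{t+1}+\beta_{t+1}^{1/2}\hat\sigma_t(x)\le3\omega_{t+1}+3r(x)\qquad(x\in\mathcal X). \tag{5}$$
In particular, $r_{t+1}\le3\omega_{t+1}$.

The last two lemmas form an induction. Past calibration keeps $D_t$ small, and small $D_t$ makes the next step calibrated. In them, $\beta,w,m,l,\tau,L$ stand for $\beta_{t+1},w_t,m_t,l_t,\tau_t,L_t$.

**Lemma 7.** *If $B$ is large and steps $0,\dots,t-1$ are calibrated, then*
$$D_t\le\frac{C\beta}{w\log^2\beta},\qquad\Gamma_t\le L^2,\qquad\sum_{i\le t}\omega_i^2\le CL^3.$$

*Proof.* Let $V=V_{144w\beta}$ and $P=\dim V$. By (3), $P\le C\beta/(w\log^4\beta)$.

For dyadic $u\le C$, consider the rounds $i\le t$ with $u<r_i\le2u$. They satisfy $\sigma^2_{i-1}(x_i)\ge v:=u^2/(9\beta)$ and $\operatorname{dist}(k_{x_i},V)^2\le v/4$. Deleting the other observations only increases variances. Lemma 6, with $S=I$, $\lambda=\sigma^2$ and $v'=1$, bounds the number of these rounds by $CP\beta u^{-2}\log(2+\beta/u^2)$.

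We have $I-\bar\Sigma_t\preceq I$ and $I-\bar\Sigma_t\preceq wA_t$. Taking traces on $V$ and $V^\perp$ respectively,
$$\begin{aligned}D_t&\le P+\frac w{\sigma^2}\sum_i\operatorname{dist}(k_{x_i},V)^2\\&\le P+CP\sum_u\log(2+\beta/u^2)\min\{1,w\beta u^{s-2}\}\le CP\log^2\beta,\end{aligned}$$
where we used $s>2$ and $w\le\beta$.

Next, $\log(1+a)\le\frac a{1+a}(1+\log(1+a))$, and the eigenvalues of $A_t$ are at most $t/\sigma^2$. So $\Gamma_t\le CLD_t\le L^2$. The last claim follows from (F1). ∎

**Lemma 8.** *Suppose that (a) or (b) holds, or that $x^*$ is interior and (c) or (d) holds. If $B$ is large, every step is calibrated.*

*Proof.* Step 0 is calibrated because $|f|\le C\le\frac12\sqrt{\beta_1}$. Suppose that steps $0,\dots,t-1$ are calibrated, and put $\eta=L^{3/2}t^{-1/2}$. Lemmas 3 and 7 give
$$\frac1t\sum_{i\le t}\omega_i\le C\eta,\qquad\frac1t\sum_{i\le t}|x_i-x^*|^2\le C\eta. \tag{6}$$
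So $|\bar x_n-x^*|^2\le C\eta$ in Lemma 4. Since $L^{-2}\eta\le C\sigma_t(x)$, that lemma gives
$$|f-\mu_t|\le C\sqrt{\log L}\,(\sigma_t+L^{-2}r). \tag{7}$$

We first improve (4) for an interior maximizer. Some $i\le t$ has $\omega_i\le C\eta$. Calibration and (5) at step $i-1$ give
$$\sigma_t(x)\le\sigma_{i-1}(x)\le\sqrt{C_0w_{i-1}}\,\hat\sigma_{i-1}(x)\le C(\eta+r(x))\le C(\eta+|x-x^*|^2).$$
Take difference quotients at $x^*$ with step $\sqrt\eta$. Using the bounded second derivatives, (7) and $\nabla f(x^*)=0$, we get for each coordinate $a$
$$\|\partial_ak_{x^*}\|_{\Sigma_t}\le C\sqrt\eta,\qquad|\partial_a\mu_t(x^*)|\le C\sqrt{\eta\log L}.$$
If $\sqrt\eta$ exceeds the radius in Lemma 3, these bounds are trivial. Along the segment from $x_i$ to $z_{ij}$, the derivatives differ from their values at $x^*$ by at most $C(|x_i-x^*|+\tau)$. Under (c) or (d), (6) therefore gives
$$G_t^2\le Cl\tau^2(\eta\log L+\tau^2)\le Cl\tau^2L^2t^{-1/2}. \tag{8}$$

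We now bound $F_t$, using $m\le L/B$. Under (b) or (d), (4) or (8) gives $mG_t^2\le Cm^2L^{-4}\le L^{-2}$, so $\|F_t\|_{\Sigma_t}\le C$ by Lemma 2. Under (a) or (c), they give $lG_t^2\le C_2$. Since $\sum_ie_i^2\le Ct$, Cauchy–Schwarz yields $\|F_t\|_{\Sigma_t}\le C\sqrt l\,G_t\le C$.

In all cases $G_t^2\le C_2$, so Lemma 1 gives the covariance comparison. Lemmas 2 and 7 give
$$m^2\|\mu_t\|^2_{\bar\Sigma_t}\le w(D_t+C)\log w\le C\beta/\log\beta.$$
Combining Lemma 1, (7) and $\sigma_t\le\sqrt{C_0w}\,\hat\sigma_t$, we obtain
$$|\hat\mu_t-f|\le C\Big(\sqrt{\beta/\log\beta}+\sqrt{w\log L}\Big)\hat\sigma_t+CL^{-1}r.$$
By (3), $\beta\ge B$ and $w\log L\le\beta/\log^3\beta+C\beta/B$. So step $t$ is calibrated once $B$ is large, uniformly in $t$. ∎

A direct use of Lemma 6 would lose a logarithm. We avoid this by starting the count in each time block from the variance reached in the preceding block.

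**Proof of Theorem 1.** Let $n$ be a large power of two, and put
$$a_n=\sqrt{\beta_n/(nw_n)},\qquad b_n=\min_{n<i\le2n}\omega_i.$$
The operators $\bar\Sigma_t$ decrease in $t$. Applying (5) at the round that attains $b_{n/2}$ gives
$$\bar\sigma_n(x)\le C\beta_n^{-1/2}(b_{n/2}+r(x)). \tag{9}$$

For $u=2^ja_n\le u_0:=c\beta_n^{-1/(s-2)}$ with $j\ge0$, consider the rounds in $(n,2n]$ with $u<\omega_i\le2u$. They have $r_i\le6u$. For small $c$, Lemma 6 applies with
$$S=\bar\Sigma_n,\quad\lambda=\frac{\sigma^2}{w_n},\quad V=V_*,\quad v=\frac{u^2}{2C_0\beta_n},\quad v'=\frac{C(b_{n/2}+u)^2}{\beta_n}.$$
Their number is thus at most $Cn(a_n/u)^2\log(2+b_{n/2}/a_n)$.

Rounds with $\omega_i\le a_n$ contribute at most $na_n$ to $\sum\omega_i$. By Lemma 7, rounds with $\omega_i>u_0$ contribute at most $CL_{2n}^3/u_0=n^{o(1)}$. Since $na_n\ge\sqrt n$, summing over $u$ gives
$$nb_n\le\sum_{n<i\le2n}\omega_i\le Cna_n\log(2+b_{n/2}/a_n). \tag{10}$$
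For large $n$ we have $a_{n/2}\le2a_n$. Hence $q_n=b_n/a_n$ satisfies $q_n\le C\log(2+2q_{n/2})\le\frac12q_{n/2}+C$, and so $q_n\le C$ eventually.

By (10), each late block has regret at most $Cna_n$. The quantities $na_n$ grow by a factor tending to $\sqrt2$ per block, so summation proves the upper bound.

For the lower bound, let $x^*$ be interior, and choose $x\in\mathcal X$ at distance $\sqrt{a_n}$ from $x^*$. By (9), $\bar\sigma_n^2(x)\le Ca_n^2/\beta_n$. Let $g$ be the unit vector in the direction $k_x-k(x,x^*)k_{x^*}$. Then $g(x^*)=0$, so $g(x_i)^2\le C|x_i-x^*|^2\le Cr_i$. Assumption 1 also gives $g(x)^2=1-k(x,x^*)^2\ge ca_n$. Therefore
$$ca_n\le\bar\sigma_n^2(x)\,\|g\|^2_{\bar\Sigma_n^{-1}}\le\frac{Ca_n^2}{\beta_n}(1+w_nR_n),$$
that is, $R_n\ge cna_n-1$. Monotonicity of $R_T$ and regularity extend this to all large $T$. ∎

We close this section by comparing Theorem 1 with known bounds. In each example, (3) holds once $\beta_1$ is large enough.

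- **The schedule of [9].** With (1), $m_t=1$ and constant $l_t\tau_t$, the regret is $O(\sqrt{T\log T})$ for every placement. The error term in (2) is at least of order $T^3$.
- **Pseudo-points help.** Keep (1), and take $w_t=\lceil\log^\theta(t+2)\rceil$. Any $0<\theta<1$ is allowed for SE kernels, and any $0<\theta<(2\nu-d)/(2\nu+d)$ for Matérn kernels with $\nu>\max\{2,d/2\}$. For interior maximizers the regret is $\Theta(\sqrt{T\log^{1-\theta}T})$. UCB with the same $\beta_t$ has regret $\Theta(\sqrt{T\log T})$.
- **Other algorithms.** Both UCB-PP rates above are smaller than the bounds for UCB in [5, 12, 14]. With $m_t=1$ and $\beta_t$ a large multiple of $\log\log(t+16)$, UCB-PP has regret $O(\sqrt{T\log\log T})$, which is also below the best SE rate of [14]. The bounds of [14] hold in expectation, whereas ours hold with high probability.

## 5 Sharpness Study

In this section we show that the exponents in (c) and (d) are optimal. Let $\mathcal X=[0,1]$, $Q=[-1,2]$, $k(x,x')=e^{-(x-x')^2/2}$ and $m_t=1$. Use (1) with any $\beta_1>0$. The maximizer is interior with positive probability, since $k_{1/2}$ lies in the support of the prior. For $0<\alpha\le1/16$, consider two placements.

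**(P1)** The blind placement $z_i=x_i+t^{-1/4+\alpha}$.

**(P2)** Let $\xi_i=\operatorname{sign}(y_i-\bar y_t)\in\{-1,1\}$. Let $x^\pm$ be the queries resulting from the two placements $z_i=x_i\pm\xi_it^{-3/4+\alpha}$. Use the placement whose query is farther from $\bar x_t$.

**Theorem 2.** *There is $\zeta=\zeta(\alpha)>0$ such that, under either placement, almost surely on the event $x^*\in(0,1)$, we have $R_T>T^{1/2+\zeta}$ for infinitely many $T$.*

**Proof.** Suppose that $R_t\le t^{1/2+\zeta}$ for all large $t$. Move the origin to $x^*$, and put $h=t^{-1/4}$ and $E=t^\alpha$, so that $E^4h\le1$. We show that
$$|x_{t+1}|\le t^\zeta h \tag{11}$$
is impossible for large $t$. Quadratic growth then gives $R_T=\Omega(T^{1/2+2\zeta})$, a contradiction.

Write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le t^{K\zeta}Y$ for large $t$, where $K$ is an absolute constant. We use finitely many such estimates, uniformly in the functions involved. So if $\zeta/\alpha$ is small, every $\tilde O(1/E)$ term tends to zero.

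Regard $H$ as a space of functions on $\mathbb R$. Translations are isometries, $\|g\|_{C^3}\le C\|g\|$, and $\phi(x)=xe^{-x^2/2}$ belongs to $H$. Truncate the Gaussian series of $f$ in the orthonormal basis $x^ne^{-x^2/2}/\sqrt{n!}$, in the original coordinates, at $n\le\log^2t$. Almost surely, this gives $f_t\in H$ with $\|f_t\|\lesssim1$ and $\|f-f_t\|_{C^3(Q)}\le t^{-2}$ for large $t$.

Quadratic growth gives $f''(0)<0$ and $\frac1t\sum_ix_i^2\lesssim h^2$. Gaussian tails, (F1), (F3) and the Borel–Cantelli lemma give $\max_{i\le t}|\epsilon_i|\lesssim1$ and
$$\sum_i\epsilon_i\psi(x_i)\lesssim\Big(\|\psi\|^2+\sum_i\psi(x_i)^2\Big)^{1/2}\qquad(\psi\in H). \tag{12}$$

Define the inner product
$$[g,\psi]=\sigma^2\langle g,\psi\rangle+\sum_ig(x_i)\psi(x_i)+\sum_ig(z_i)\psi(z_i),$$
with norm $N$. The acquisition function is the pointwise maximum over the ellipsoid $\mathcal E=\{g:N(g-\hat\mu_t)\le\sigma\beta_{t+1}^{1/2}\}$. So some *optimistic function* $g_0\in\mathcal E$ satisfies
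$$g_0(x_{t+1})\ge g(x)\qquad(g\in\mathcal E,\ x\in\mathcal X). \tag{13}$$
For $g\in\mathcal E$ and $\tilde f,\psi\in H$, the formula for $\hat\mu_t$ gives
$$[g-\tilde f,\psi]=\sum_i(y_i-\tilde f(x_i))\psi(x_i)+\sum_i(y_i-\tilde f(z_i))\psi(z_i)-\sigma^2\langle\tilde f,\psi\rangle+\tilde O(N(\psi)). \tag{14}$$

*Placement (P1).* Let $u=Eh$ and $\tilde f=f_t-\frac12f''(0)u\phi$. By Taylor expansion, both $\tilde f(x_i)$ and $\tilde f(z_i)$ equal $f(x_i)+O(u|x_i|+u^3)$. These errors have Euclidean norm $\tilde O(E)$. Apply (12) to $\psi$ and $\psi(\cdot+u)$, and take $\psi=g-\tilde f$ in (14). This gives
$$N(g-\tilde f)\lesssim E,\qquad\|g\|\lesssim E\qquad(g\in\mathcal E).$$
In particular, the vectors $(g(x_i)-f(x_i))_i$ and $(g(z_i)-f(x_i))_i$ have norm $\tilde O(E)$.

Now use (14) with $g$ in place of $\tilde f$, and with $\psi=\phi(\cdot-u/2)$. Here $N(\psi)\lesssim E/h$, $\psi(x_i)=-\phi(u/2)+O(|x_i|)$ and $\psi(z_i)=\phi(u/2)+O(|x_i|)$. Cauchy–Schwarz yields
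$$u\sum_i\big(g(x_i+u)-g(x_i)\big)\lesssim E/h.$$
Divide by $tu^2$ and expand at $x_0=\bar x_t+u/2$. This gives $g'(x_0)\lesssim h/E+Eu^2\lesssim h/E$. Since $Eu^3\le h^2$, every $g\in\mathcal E$ satisfies
$$g(x)=g(x_0)+\tfrac12g''(0)(x-x_0)^2+\tilde O(h^2)\qquad(|x|\le2u). \tag{15}$$

Assume (11). Then $g_0'(x_{t+1})=0$ and $x_0-x_{t+1}\sim u/2$. The mean value theorem gives $g_0''\lesssim E^{-2}+Eu\lesssim E^{-2}$ on $[-2u,2u]$. So $q=g_0-\tilde f$ has $q''(0)\to-f''(0)\ne0$ and $N(q)\lesssim E$. One of the two functions $\hat\mu_t\pm\sigma\beta_{t+1}^{1/2}q/N(q)\in\mathcal E$ therefore has $|g''(0)|\gtrsim1/E$. Call it $g$.

Since $N(g-g_0)\lesssim1$, averaging gives an index $i$ with $x_i\lesssim h$ and $g(x_i)-g_0(x_i)\lesssim h^2$. Thus $g(x_i)=g_0(x_{t+1})+\tilde O(h^2)$ and $x_0-x_i\sim u/2$. By (15),
$$\max\{g(x_0),g(x_0+u)\}\ge g_0(x_{t+1})+\tfrac19|g''(0)|u^2-\tilde O(h^2).$$
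As $|g''(0)|u^2\gtrsim Eh^2$, this contradicts (13).

*Placement (P2).* Let $u=Eh^3$ and $Y=\sum_i\xi_i\epsilon_i$. We have $\xi_i\epsilon_i\ge|\epsilon_i|-2|f(x_i)-\bar y_t|$, and the average of $|f(x_i)-\bar y_t|$ tends to zero. So $Y\ge ct$ for large $t$. Define
$$\ell(\psi)=Y^{-1}\sum_i\xi_i\epsilon_i\psi'(x_i).$$
Taylor expansion gives, whenever $x\lesssim h$,
$$\psi'(x)=\ell(\psi)+\tilde O\big(h|\psi''(0)|+h^2\|\psi\|\big). \tag{16}$$

Let $[\cdot,\cdot]_0$ and $N_0$ correspond to $z_i=x_i$. Since $\sqrt t\,u=Eh$, for either sign we have
$$|[g,\psi]-[g,\psi]_0|\le CEh\,N_0(g)N_0(\psi). \tag{17}$$
Write $\ell=v[q,\cdot]_0$ with $N_0(q)=1$ and $v>0$. Testing with $\phi$ shows that $v\gtrsim h$. Hence $a:=uYv\gtrsim E$.

Let $g_\pm$ be the optimistic functions for the two signs. In (14), take $\tilde f=f_t$ and expand $\sum_i\epsilon_i\psi(z_i)$ around the $x_i$. By (12) and $tu^2\le1$,
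$$[g_\pm-f_t,\psi]=\pm a[q,\psi]_0+\tilde O(N_0(\psi)).$$
Together with (17), this first gives $N_0(g_\pm-f_t)\lesssim a$, and then
$$g_\pm=f_t\pm aq+\rho_\pm,\qquad N_0(\rho_\pm)\lesssim1+Eha\lesssim a/E.$$

Assume (11). Since $\bar x_t\lesssim h$, the choice of sign implies $x^\pm\lesssim h$. Both points are interior maximizers, so $g_\pm''(x^\pm)\le0$. These two inequalities force $q''(0)\lesssim1/E$. Now (16) and $v\gtrsim h$ give
$$q'(x^+)=v\big(1+\tilde O(1/E)\big),\qquad\rho_+'(x^+)\lesssim av/E.$$
Also $f_t'(x^+)\lesssim h\lesssim av/E$. Therefore $g_+'(x^+)=av(1+\tilde O(1/E))>0$, which is impossible at an interior maximizer. ∎

## 6 Conclusion

We have shown that UCB-PP is no-regret for smooth GP priors. For interior maximizers, $m$ pseudo-points per observation divide the regret by $\sqrt{1+m}$, up to constants. In that case the critical distance exponents are $1/4$ for blind placement and $3/4$ for arbitrary placement.

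Our hypotheses are stronger than those of [9] in three respects: the kernel satisfies Assumption 1, all observations are copied equally often, and the schedule satisfies (3) with a non-explicit constant $B$. Removing these restrictions, and finding the critical distances for boundary maximizers, remain open.
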